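\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{fact}[thm]{Fact}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Abox}{\mathcal{A}}
\newcommand{\PT}{\ensuremath{\mathrm{P}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\coNP}{\ensuremath{\mathrm{coNP}}}
\newcommand{\BP}{\ensuremath{\beta_2\mathrm{P}}}
\newcommand{\Budget}{\mathrm{Budget}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Yes}{\mathrm{Yes}}
\newcommand{\No}{\mathrm{No}}
\newcommand{\Abs}{\mathrm{Abs}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Voter}{\mathrm{Voter}}
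\newcommand{\Cast}{\mathrm{Cast}}
\newcommand{\bloc}{\mathit{bloc}}
\newcommand{\lft}{\mathit{left}}
\newcommand{\rgt}{\mathit{right}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\title{Statistical \EL{} over named populations has no\\ data-complexity dichotomy, unless ETH fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the data complexity of statistical ontologies whose probabilistic conditionals are evaluated over the individuals named in the data.
We give a fixed Statistical \EL{} ontology and a fixed data signature for which instance checking is co-\BP-complete, where \BP{} is \NP{} restricted to $O(\log^2 n)$ nondeterministic bits.
Under the Exponential Time Hypothesis (ETH) this problem takes time $n^{\Theta(\log n)}$, and is neither in \PT{} nor \coNP-hard.
We then prove that a dichotomy does hold when the data may contain weights, written in unary, and Boolean combinations of the concepts of the ontology.
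For every Statistical \ALC{} ontology, consistency of such data is in \PT{} or \NP-complete under Turing reductions, provided that the probability intervals are either part of the input, or fixed and sharp (for example, single points).
This follows from a dichotomy for weighted list constraint satisfaction with any fixed number of budgets.
\end{abstract}

\section{Introduction}

Statistical description logics~\cite{PP17} extend ontologies with statements such as ``exactly half of the patients are vaccinated''.
Bednarczyk~\cite{Bed21} proved that consistency in Statistical \EL{} is \textsc{ExpTime}-complete, using the observation that two disjoint halves of the domain complement each other.
He proposed query answering under such statements as a next step; results on its combined complexity appear in~\cite{BBR20}.
For classical ontologies, data complexity is understood one query at a time.
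Every instance query under an \ALC{} ontology, over any data signature, is equivalent to the complement of a constraint satisfaction problem (CSP)~\cite{LW17,BCLW14}, and so is in \PT{} or \coNP-complete~\cite{Bul17,Zhu20}.

In this paper we ask whether this dichotomy survives the addition of statistics.
We take the population that the statistics describe to be the set of individuals named in the data, in the spirit of closed predicates~\cite{LSW19}.
An imbalance in the data then cannot be repaired by inventing anonymous elements.
We obtain two answers.
For ordinary data the dichotomy fails under ETH: exact halves give a fixed Statistical \EL{} query, over a fixed data signature, whose complement is complete for $O(\log^2 n)$ bits of nondeterminism.
For data with unary weights and Boolean concept assertions, there is a \PT/\NP{} dichotomy for Statistical \ALC{}.
It covers all ontologies when the intervals belong to the input, and all \emph{sharp} ontologies (Section~\ref{sec:csp}) when they are fixed.

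The second answer rests on a classification of list CSPs with several budgets, which to our knowledge is new.
The closest results are the following.
Bulatov and Marx~\cite{BM10}, extending~\cite{CSS10}, classified the CSPs in which the input prescribes how often \emph{every} value is used; they need neither lists nor weights.
Problems with a \emph{single} budget are classified by the theory of valued CSPs~\cite{Tak10,KZ13,KKR17}.
An ontology imposes several budgets, possibly one-sided, and cannot usually tell all values apart by counting.
We borrow the analysis of pairs of values from~\cite{Tak10,KZ13} and the split-and-branch recursion from~\cite{BM10}.
As for the first answer, the dichotomy is known to fail for \ALC{} with functional roles, by Ladner's theorem~\cite{LW17}, and ETH gives superpolynomial lower bounds for some Boolean CSPs with a global modular constraint~\cite{BGG19}.
Our example has no functional roles, and its upper and lower bounds match.

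\section{Preliminaries}

We write \BP{} for the class of languages with polynomial-time verifiable witnesses of length $O(\log^2 n)$~\cite{KF80}, and co-\BP{} for the class of their complements.
We use ETH~\cite{IP01} through its consequence that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$.
Completeness for \BP{} refers to polynomial-time many-one reductions, and \NP-hardness to polynomial-time Turing reductions.
Vectors are compared coordinatewise.

\subsection{Statistical ontologies and data}

\ALC{} \emph{concepts} are given by the grammar
\[ C,D ::= \top \mid A \mid \neg C \mid C\sqcap D \mid \exists r.C, \]
where $A$ is a concept name and $r$ a role name.
They have their usual semantics over finite interpretations.
\EL{} concepts are those without negation.
A \emph{statistical ontology} $\Ont$ is a finite set of general concept inclusions (GCIs) $C\sqsubseteq D$ and of \emph{conditionals} $(C\mid D)[\lambda,\rho]$ with rational $0\le\lambda\le\rho\le1$.
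It is \emph{exact} if $\lambda=\rho$ in all its conditionals.
The set of concepts occurring in $\Ont$, including subconcepts, is $\mathrm{sub}(\Ont)$.

An \emph{ABox} $\Abox$ is a finite non-empty set of assertions $C(a)$ and $r(a,b)$ about \emph{individuals} $a,b$.
It is \emph{atomic} if each such $C$ is a concept name, and \emph{Boolean} (for $\Ont$) if each $C$ is a Boolean combination of members of $\mathrm{sub}(\Ont)$.
In a \emph{weighted} ABox every individual has a positive integer weight, written in unary, like a record of a survey.
Otherwise all weights are~$1$.

A \emph{model} of $(\Ont,\Abox)$ is an interpretation whose domain contains the individuals, which satisfies the assertions and the GCIs, and in which every conditional $(C\mid D)[\lambda,\rho]$ of $\Ont$ holds in the sense that
\begin{equation}\label{eq:cond}
\lambda\cdot\#D-\#(C\sqcap D)\le0 \qquad\text{and}\qquad \#(C\sqcap D)-\rho\cdot\#D\le0 .
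\end{equation}
Here $\#C$ is the total weight of the \emph{individuals} satisfying $C$.
With unit weights and no anonymous elements this is the semantics of~\cite{PP17,Bed21}.
For a fixed $\Ont$, \emph{consistency} asks whether $(\Ont,\Abox)$ has a model.
\emph{Instance checking} for a concept name $A$ asks, given $\Abox$ and an individual $a$, whether $a$ satisfies $A$ in all models.

\subsection{Constraint satisfaction with budgets}\label{sec:csp}

A \emph{template} $H$ is a finite set $T$ of \emph{values} with finitely many relations.
An \emph{instance} consists of variables, constraints requiring tuples of variables to lie in relations of $H$, a \emph{list} $L_v\subseteq T$ for each variable $v$, and weights $w_v\ge0$ in unary.
A \emph{solution} $y$ picks values $y_v\in L_v$ satisfying all constraints.
To \emph{pin} a variable is to give it a one-element list.
For a fixed $c\colon T\to\Z^k$ with $k\ge1$, put $\cost(y):=\sum_v w_v\,c(y_v)$.
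The problem $\Budget(H,c)$ asks, given an instance and $\mathbf b\in\Z^k$, whether some solution has cost at most $\mathbf b$.

We use the valued CSP dichotomy, which combines~\cite{KO15,KKR17,Bul17,Zhu20}.

\begin{proposition}\label{prop:vcsp}
Fix a finite set $T$ and finitely many functions from powers of $T$ to $\Q\cup\{\infty\}$.
Minimising a given sum of these functions, applied to tuples of variables, is solvable in polynomial time or \NP-hard.
\end{proposition}

A \emph{type} of $\Ont$ is the set of members of $\mathrm{sub}(\Ont)$ satisfied by some element in some model of the GCIs of $\Ont$.
The template $H_\Ont$ has the types as values.
Its relation for a role name $r$ contains $(t,t')$ iff $C\in t'$ implies $\exists r.C\in t$ for all $\exists r.C\in\mathrm{sub}(\Ont)$.
Boolean assertions describe arbitrary sets of types.
Hence weighted Boolean ABoxes are just instances over $H_\Ont$ with positive weights.
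The following is standard (cf.~\cite{LW17,BCLW14}).

\begin{fact}\label{fact:types}
An assignment of types to individuals is realised in a model of a Boolean ABox and the GCIs of $\Ont$ iff it is a solution of the corresponding instance.
\end{fact}
\begin{proof}
Only ``if'' needs an argument.
For each individual take a model of the GCIs in which it has its type, form the disjoint union, and add the asserted role edges.
By induction on concepts, no element changes its type.
\end{proof}

Collect the inequalities~\eqref{eq:cond} for all conditionals of $\Ont$, omitting the first if $\lambda=0$ and the second if $\rho=1$, as these always hold.
Clear the denominators, and let $c_\Ont(t)$ list the contributions of a unit-weight individual of type $t$ to the left-hand sides (if no inequality remains, put $c_\Ont(t):=0$).
A \emph{histogram} is a vector $h\in\N^T$, and we write $c(h):=\sum_t h_t\,c(t)$.
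We call $\Ont$ \emph{sharp} if for every histogram $h$ with $c_\Ont(h)\le0$ there is a histogram $\mu\ge h$ with $c_\Ont(\mu)=0$.
In words, every admissible population can be enlarged so that all bounds are attained at once.
Exact ontologies are sharp, with $\mu=h$.
So are many one-sided ones, such as $\{\exists r.A\sqsubseteq A,\ (A\mid\top)[0.5,1]\}$.

\section{Main results}

We can now state the two answers.

\begin{thm}\label{thm:intermediate}
Instance checking for a fixed concept name is co-\BP-complete in each of the following cases:
\begin{enumerate}[(a)]
\item for a fixed exact Statistical \EL{} ontology, over unweighted atomic ABoxes in a fixed signature;
\item for a fixed exact Statistical \EL{} ontology with negated concept names, over atomic ABoxes in an unrestricted signature, with or without weights.
\end{enumerate}
Both ontologies use only the numbers $0$ and $0.5$.
Both problems are solvable in time $n^{O(\log n)}$.
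Under ETH they are not solvable in time $n^{o(\log n)}$ and are not \coNP-hard.
\end{thm}

\begin{thm}\label{thm:ontologies}
Let $\Ont$ be a Statistical \ALC{} ontology.
Consistency of weighted Boolean ABoxes is in \PT{} or \NP-complete in each of the following cases:
\begin{enumerate}[(a)]
\item the GCIs and the concepts in the conditionals are fixed, and the intervals are part of the input;
\item all of $\Ont$ is fixed, and $\Ont$ is sharp.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:ontologies} will be derived from a statement about arbitrary templates.

\begin{thm}\label{thm:budget}
For every template $H$ and every $c\colon T\to\Z^k$, the problem $\Budget(H,c)$, with arbitrary lists and unary weights, is in \PT{} or \NP-complete.
\end{thm}

We prove Theorem~\ref{thm:intermediate} in Section~\ref{sec:tie}, Theorem~\ref{thm:budget} in Sections~\ref{sec:hard} and~\ref{sec:easy}, and Theorem~\ref{thm:ontologies} in Section~\ref{sec:back}.

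\subsection{A query of intermediate complexity}\label{sec:tie}

The ontology describes an election that ends in a tie.
Individuals vote yes, vote no or abstain, and members of a bloc act together.
Abstaining voters switch on the inputs of a monotone circuit, and the query asks whether its output must be on.
A tie can force logarithmically many blocs to abstain, each chosen from polynomially many candidates.
It cannot force more: any larger set of abstaining blocs contains two groups of equal size, which could vote against each other instead.

With $V,V'$ ranging over distinct members of $\{\Yes,\No,\Abs\}$, let $\Ont_{\mathit{vote}}$ consist of
\[
(V\mid V')[0,0],\qquad \exists\bloc.V\sqsubseteq V,\qquad \Voter\sqcap\Abs\sqsubseteq\On,\qquad \exists\lft.\On\sqcap\exists\rgt.\On\sqsubseteq\On .
\]
Two copies of the halving gadget of~\cite{Bed21} make everybody take part, and also enforce the tie.
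With $Z$ ranging over $\{X,Y\}$, let $\Ont_{\mathit{half}}$ consist of
\begin{gather*}
(Z_+\mid\top)[0.5,0.5],\qquad (Z_-\mid\top)[0.5,0.5],\qquad (Z_+\mid Z_-)[0,0],\\
X_+\sqcap Y_+\sqsubseteq\Yes,\qquad X_-\sqcap Y_-\sqsubseteq\No,\qquad X_+\sqcap Y_-\sqsubseteq\Abs,\qquad X_-\sqcap Y_+\sqsubseteq\Abs .
\end{gather*}
For part (a) we take $\Ont_1:=\Ont_{\mathit{vote}}\cup\Ont_{\mathit{half}}$.
The data may use all its symbols except $X_+,X_-,Y_+,Y_-$.
For part (b) we take
\[
\Ont_2:=\Ont_{\mathit{vote}}\cup\{\,\Yes\sqsubseteq\Cast,\ \ \Cast\sqcap\neg\Yes\sqsubseteq\No,\ \ \neg\Cast\sqsubseteq\Abs,\ \ (\Yes\mid\Cast)[0.5,0.5]\,\}.
\]
The query is $\On$ in both cases.

A \emph{bloc} of an ABox is a connected component of the undirected graph that its $\bloc$-assertions form on the individuals.
A \emph{ballot} $\sigma$ maps individuals to $\{1,-1,0\}$, read as $\Yes$, $\No$ and $\Abs$, subject to three conditions.
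It is constant on blocs.
It agrees with all assertions of $\Yes$, $\No$ and $\Abs$, and is non-zero where $\Cast$ is asserted.
Its weighted sum is $0$.
Let $\On(\sigma)$ be the least set of individuals that contains those asserted to be $\On$, those asserted to be $\Voter$ and mapped to $0$, and those with both a $\lft$-successor and a $\rgt$-successor in $\On(\sigma)$.

\begin{lemma}\label{lem:ballot}
Some model of $(\Ont_2,\Abox)$ falsifies $\On(a)$ iff $a\notin\On(\sigma)$ for some ballot $\sigma$.
For ABoxes as in part (a), the same holds for $\Ont_1$ if the number of individuals is even; otherwise $(\Ont_1,\Abox)$ has no model.
\end{lemma}
\begin{proof}
Take a model of $(\Ont_1,\Abox)$ with $n$ individuals.
Both $X_+,X_-$ and $Y_+,Y_-$ partition the individuals into halves, so $n$ is even.
The sizes of the four cells satisfy $n_{++}+n_{+-}=n/2=n_{--}+n_{+-}$.
Thus every individual satisfies exactly one of $\Yes,\No,\Abs$, and $\#\Yes=\#\No$.
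A model of $(\Ont_2,\Abox)$ has the same two properties, since there the individuals in $\Cast$ are those in $\Yes$ or $\No$.
By the GCIs of $\Ont_{\mathit{vote}}$, the votes form a ballot $\sigma$ and all members of $\On(\sigma)$ satisfy $\On$.

Conversely, take a ballot $\sigma$.
Let the domain be the set of individuals.
Interpret $\Voter$ and the roles as asserted, the names $\Yes,\No,\Abs,\Cast$ according to $\sigma$, and $\On$ as $\On(\sigma)$.
This is a model of $(\Ont_2,\Abox)$.
For $\Ont_1$ and even $n$, the number of abstainers is even.
Divide them equally between the cells $+-$ and $-+$, and put the yes-voters in $++$ and the no-voters in $--$.
\end{proof}

These models have no anonymous elements, so Theorem~\ref{thm:intermediate} also holds if such elements are forbidden.

\begin{lemma}\label{lem:upper}
The existence of a ballot $\sigma$ with $a\notin\On(\sigma)$ is in \BP.
\end{lemma}
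\begin{proof}
Call a bloc \emph{free} if none of $\Yes,\No,\Abs,\Cast$ is asserted of its members.
Choose $\sigma$ as required with the fewest abstainers, and let $F$ be the set of free blocs that abstain.
Suppose that two different subsets of $F$ have the same total weight.
After removing their intersection, let one vote yes and the other no.
The result is a ballot with fewer abstainers, and $\On(\sigma)$ does not grow.
This contradicts the choice of $\sigma$.
Hence $2^{|F|}\le W+1$, where $W$ is the total weight.

We can therefore guess $F$ with $O(\log^2n)$ bits.
Together with the assertions it determines the abstainers, and thus $\On(\sigma)$.
It remains to check that the assertions on each bloc are compatible, and that the undetermined blocs can be given signs $\pm1$ that produce a tie.
This is a subset sum problem with unary numbers, solvable in polynomial time.
\end{proof}

For the lower bound we need one equation with small coefficients that makes $m$ separate demands.

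\begin{fact}\label{fact:digits}
Let $m\ge1$, $M:=m2^m$ and $s_j:=M+2^j$ for $0\le j<m$.
If $n_0,\dots,n_{m-1}\in\N$ satisfy $\sum_j n_js_j=\sum_j s_j$, then all $n_j$ equal $1$.
\end{fact}
\begin{proof}
The right-hand side is $mM+2^m-1$, which lies strictly between $(m-1)(M+2^{m-1})$ and $(m+1)M$.
So $\sum_jn_j=m$ and $\sum_jn_j2^j=2^m-1$.
Merging two equal powers of two lowers the number of summands, and repeated merging ends in the binary expansion of $2^m-1$, which has $m$ summands.
Hence no merging is possible.
\end{proof}

\begin{lemma}\label{lem:lower}
The existence of a ballot $\sigma$ with $a\notin\On(\sigma)$ is \BP-hard, already for ABoxes as in part (a) with an even number of individuals.
\end{lemma}
\begin{proof}
Take a language in \BP{} and an input of length $n$.
We may assume that witnesses consist of $m$ strings of $m$ bits each, with $m=O(\log n)$.
Compute a circuit that outputs $1$ exactly on the \emph{rejected} witnesses.
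By De Morgan's laws it can be built from literals with binary AND gates and OR gates.

For each $j<m$ and $x\in\{0,1\}^m$ create a bloc $B_{j,x}$ of $s_j$ individuals, all asserted to be $\Voter$.
Let $S:=\sum_js_j$, so that there are $2^mS$ voters.
Add $2^mS-S$ individuals asserted to be $\Yes$.
Every gate and every literal becomes an individual asserted to be $\Abs$.
An AND gate has its two inputs as its $\lft$- and its $\rgt$-successor, respectively.
An OR gate has each of its inputs as a successor for both roles.
The literal ``bit $i$ of string $j$ equals $t$'' is treated as an OR gate whose inputs are the members of the blocs $B_{j,x}$ with $x_i=t$.
Let $a$ be the output gate.
If the number of individuals is odd, add one more asserted to be $\Abs$.
The ABox has polynomial size.

The vote is a tie iff $\sum_j n_js_j=S$, where $n_j:=\sum_x(\sigma(B_{j,x})+1)$.
By Fact~\ref{fact:digits}, this means that for each $j$ exactly one bloc $B_{j,x}$ abstains and the others vote no.
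So ballots correspond to witnesses, and $\On(\sigma)$ contains exactly those literals and gates that are true on the witness.
Hence $a\notin\On(\sigma)$ iff the witness is accepted.
\end{proof}

Lemmas~\ref{lem:ballot}, \ref{lem:upper} and~\ref{lem:lower} give co-\BP-completeness, and trying all witnesses takes time $n^{O(\log n)}$.
If the problems were \coNP-hard, 3-SAT would therefore be solvable in quasi-polynomial time.
Finally, 3-SAT with $N$ variables, padded to length $2^{\lceil\sqrt N\rceil}$, is in \BP.
An $n^{o(\log n)}$ algorithm for our problems would solve it in time $2^{o(N)}$.
This proves Theorem~\ref{thm:intermediate}.

\subsection{Budgets: the hard cases}\label{sec:hard}

Fix $H$ and $c$.
The plan is to isolate three conditions whose failure gives \NP-hardness.
When all three hold, every instance will split into independent parts of two kinds.
In parts of the first kind all coordinates of the cost rise and fall together, so one optimisation suffices.
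In parts of the second kind, pinning one variable shortens all lists.

A relation is \emph{definable} if it is the projection of the solution set of some instance onto a tuple of variables, possibly with repetitions.
Definable relations are closed under composition and under restricting coordinates to subsets of $T$.
We may use them as constraints, giving the auxiliary variables weight $0$.

For an ordered pair $e=(a,b)$ of distinct values put $\bar e:=(b,a)$ and $c(e):=c(b)-c(a)$.
An \emph{$e$-switch} is a variable with list $\{a,b\}$; it is \emph{off} at $a$ and \emph{on} at $b$.
For $e=(a,b)$ and $f=(p,q)$ we write
\[
e\equiv f\ \text{ if }\{(a,p),(b,q)\}\text{ is definable},\qquad
e\to f\ \text{ if }\{(a,p),(a,q),(b,q)\}\text{ is definable},
\]
and $e\Rightarrow f$ if at least one of these holds.
The first relation makes two switches agree.
The second lets the $e$-switch be on only if the $f$-switch is on.
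Clearly $\equiv$ is an equivalence and $\Rightarrow$ is transitive, and a chain of $\Rightarrow$-steps containing a $\to$-step composes to $\to$.
Moreover, $e\equiv f$ implies $\bar e\equiv\bar f$, and $e\to f$ implies $\bar f\to\bar e$.

Let $\Lambda(e)$ be the set of non-negative integer combinations of the vectors $c(f)$ with $f\equiv e$.
Note that $\Lambda(\bar e)=-\Lambda(e)$.
By tying weighted $f$-switches to an $e$-switch we can give it any \emph{price} $\delta\in\Lambda(e)$, meaning that turning it on adds $\delta$ to the cost.
A \emph{loss} of $e$ is a vector that has a positive coordinate and belongs to $\Lambda(f)$ for some $f$ with $e\Rightarrow f$.
We call $e$, and the unordered pair $\{a,b\}$, \emph{contested} if both $e$ and $\bar e$ have a loss.
The three conditions are:
\begin{enumerate}[({C}1)]
\item For each $j\le k$, one can decide in polynomial time whether an instance has a solution and, if so, find one that minimises the $j$-th coordinate of the cost.
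\item If $e\to f$, $\delta$ is a loss of $f$ and $\gamma$ is a loss of $\bar e$, then $\delta\ge0$ and $\gamma$ is a positive multiple of $\delta$.
\item No definable relation on three switches for contested pairs contains all three tuples with exactly one switch on, while omitting the tuple with all switches off.
\end{enumerate}

\begin{lemma}\label{lem:c12}
If (C1) or (C2) fails, then $\Budget(H,c)$ is \NP-hard.
\end{lemma}
\begin{proof}
For (C1), apply Proposition~\ref{prop:vcsp} to the $j$-th coordinate of $c$ together with the relations of $H$ and all unary relations, viewed as functions into $\{0,\infty\}$.
In the polynomial case we find an optimal solution by pinning variables one by one.
In the hard case we reduce to $\Budget(H,c)$ by making all other budgets large.

Let $e,f,\delta,\gamma$ violate (C2).
Say $\delta\in\Lambda(g)$ and $\gamma\in\Lambda(\bar g')$, where $f\Rightarrow g$ and $\bar e\Rightarrow\bar g'$.
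Then $g'\Rightarrow e\to f\Rightarrow g$, so $g'\to g$, and $-\gamma\in\Lambda(g')$.
We adapt the usual reduction from \textsc{Clique} to partially ordered knapsack (cf.~\cite{JN83}).
Given a graph and $s\ge2$, take a $g$-switch for each vertex and a $g'$-switch for each edge.
An edge may be on only if both its endpoints are on.
Call a vector \emph{mixed} if it has a positive and a negative coordinate.
For a large $M$ we choose a price $P$ for vertices and a price $Q$ for edges, using the first case that applies.
\begin{itemize}
\item If $\delta$ is mixed, put $P:=M\delta$ and $Q:=-\gamma$.
\item If $\gamma$ is mixed, put $P:=\delta$ and $Q:=-M\gamma$.
\item Otherwise $\delta,\gamma\ge0$ are not proportional, so $\delta_i\gamma_j>\delta_j\gamma_i$ for some $i,j$.
For $\alpha:=\gamma_i+\gamma_j$ and $\beta:=\delta_i+\delta_j$ the vector $\alpha\delta-\beta\gamma$ is mixed.
Give each vertex the price $M\alpha\delta$, and a private $g'$-switch of price $-M\beta\gamma$ that may be on only if the vertex is.
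As $\gamma\ge0$, we may assume that the private switch is on whenever this is allowed.
So in effect $P=M(\alpha\delta-\beta\gamma)$, and we put $Q:=-\gamma$.
\end{itemize}
Choose the budget so that a solution with $x$ vertices and $y$ edges on respects it iff
\[ (x-s)\,P+\Bigl(y-\tbinom s2\Bigr)\,Q\le0 . \]
An $s$-clique gives such a solution.
Conversely, one of $P,Q$ is $M$ times a mixed vector and the other does not depend on $M$.
For a polynomially large $M$, the coefficient of the former must vanish.
Since $P$ has a positive coordinate and $Q$ a negative one, we get $x\le s$ and $y\ge\binom s2$.
Hence the vertices that are on form an $s$-clique.
\end{proof}

A contested pair $\{a,b\}$ has \emph{direction} $d$, where $d$ is the ray spanned by a non-zero non-negative vector, if all losses of $(a,b)$ and of $(b,a)$ lie on $d$.
A contested pair has at most one direction.
If it has direction $d$, then $c(b)-c(a)$ lies on the line spanned by $d$: unless it vanishes, it or its negative is such a loss.

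\begin{lemma}\label{lem:direction}
Assume (C2), and let $e,f$ be contested.
If $e\equiv f$, then $e$ has direction $d$ iff $f$ does.
If $e\to f$, then both have a direction, and it is the same.
\end{lemma}
\begin{proof}
If $e\equiv f$, then $e$ and $f$ have the same losses, and so do $\bar e$ and $\bar f$.
Let $e\to f$.
Both $f$ and $\bar e$ have losses, and by (C2) all of these lie on one non-negative ray $d$.
It suffices to show that the losses of $e$ lie on $d$, since the same argument applied to $\bar f\to\bar e$ handles $\bar f$.

Take a loss $\delta\in\Lambda(g)$ of $e$ and a loss $\gamma\in\Lambda(g')$ of $\bar e$, where $e\Rightarrow g$ and $\bar e\Rightarrow g'$.
If $e\to g$ or $\bar e\to g'$, then (C2) applied to that arrow shows that $\delta$ is a positive multiple of $\gamma$.
Otherwise $\delta\in\Lambda(e)$ and $\gamma\in\Lambda(\bar e)$.
For large $N$, the vector $N\gamma-\delta\in\Lambda(\bar e)$ is then a loss of $\bar e$, and so lies on $d$.
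Thus $\delta$ lies on the line spanned by $d$.
Having a positive coordinate, it lies on $d$.
\end{proof}

\begin{lemma}\label{lem:c3}
If (C2) holds and (C3) fails, then $\Budget(H,c)$ is \NP-hard.
\end{lemma}
\begin{proof}
Let a relation on switches for $e_1,e_2,e_3$ violate (C3).
Pinning one switch to off shows that $\bar e_i\Rightarrow e_{i'}$ whenever $i\ne i'$.
If one of these steps is a $\to$-step, then all three pairs have the same direction by Lemma~\ref{lem:direction}.
Otherwise $e_1\equiv\bar e_3\equiv e_2\equiv\bar e_1\equiv e_3$.
In both cases there is a coordinate $j$ in which each $e_i$ has a positive loss.
After scaling, these three losses have the same $j$-th coordinate $t>0$.

Impose the relation on three switches, and attach to the $i$-th one a private switch that is priced at this loss and witnesses it.
The least $j$-th cost of this gadget is a constant plus $t$ times the number of the three switches that are on.
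It is smallest precisely when one of them is on.
In an instance built from such gadgets, let the $j$-th budget be the sum of their minima and let the other budgets be large.
Each gadget then says ``exactly one of these three switches is on''.
With one switch pinned to off, it makes the other two disagree.
Two such disagreements copy a truth value from an $e_i$-switch to an $e_{i'}$-switch.
So we can express every instance of positive \textsc{1-in-3-SAT}, which is \NP-hard~\cite{Sch78}.
\end{proof}

\subsection{Budgets: the algorithm}\label{sec:easy}

Assume (C1)--(C3).
A \emph{frontier} of an instance is a set of costs of solutions such that every solution costs at least as much as one of its members.
Frontiers have polynomial size, because $k$ is fixed and the weights are in unary.
It suffices to compute one.
Which pairs have losses, and which directions they have, is a finite table depending only on $H$ and $c$.

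An instance is \emph{pruned} if it has a solution, every value in every list is taken in some solution, and any two values in one list form a contested pair.

\begin{lemma}\label{lem:prune}
The lists of a solvable instance can be shrunk in polynomial time to give a pruned instance, every frontier of which is a frontier of the original one.
\end{lemma}
\begin{proof}
Using (C1), delete the values taken in no solution.
If some $L_v$ still contains distinct $a,b$ such that $(a,b)$ has no loss, delete $a$ and start again.
To justify this, take a solution $y$ with $y_v=a$.
Choose a solution $z$ with $z_v=b$ that differs from $y$ in the fewest variables.
If each list $L_u$ is restricted to $\{y_u,z_u\}$, then $z$ is the only solution giving $v$ the value $b$.
Projecting onto $(v,u)$ shows that $(a,b)\Rightarrow(y_u,z_u)$ whenever $y_u\ne z_u$.
As $(a,b)$ has no loss, $c(z_u)\le c(y_u)$ for all $u$.
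Hence $\cost(z)\le\cost(y)$.
\end{proof}

Fix a pruned instance.
For distinct variables $v,u$ let $R_{vu}$ be the projection of its solution set onto $(v,u)$, which we can compute by (C1).
We view it as a bipartite graph between disjoint copies of $L_v$ and $L_u$.
It has no isolated vertices.
We say that $v$ and $u$ \emph{interact} if $R_{vu}\ne L_v\times L_u$, and call the connected components of the interaction graph \emph{parts}.

\begin{lemma}\label{lem:product}
The solution set is the product of its projections onto the parts.
\end{lemma}
\begin{proof}
It suffices to show that an assignment $y$ respecting the lists and all $R_{vu}$ is a solution.
If it is not, take a minimal set $U$ of variables on which $y$ agrees with no solution.
Then $U$ contains three distinct variables $v_1,v_2,v_3$.
For each $i$, some solution agrees with $y$ on $U\setminus\{v_i\}$ and gives $v_i$ a value $b_i\ne y_{v_i}$.
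Pin the other variables of $U$ according to $y$, and make $v_i$ a $(y_{v_i},b_i)$-switch.
The projection onto $(v_1,v_2,v_3)$ violates (C3).
\end{proof}

A variable $v$ with $|L_v|\ge2$ is \emph{$d$-flat} if the pairs of direction $d$ form a connected graph on $L_v$.
It is \emph{flat} if it is $d$-flat for some $d$.
The next lemma separates the two kinds of parts.

\begin{lemma}[Structure lemma]\label{lem:structure}
Let $v$ and $u$ interact.
\begin{enumerate}[(i)]
\item If the graph $R_{vu}$ is connected, then $v$ is flat.
\item If $v$ is $d$-flat, then so is $u$.
\item If a third variable $u'$ interacts with $u$ but not with $v$, then $v$ is flat.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $R:=R_{vu}$.
A \emph{corner} of a binary relation consists of two values on each side, with exactly three of the four possible edges between them.
By Lemma~\ref{lem:direction}, the two pairs of a corner of $R$ have a common direction.
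We begin with two claims.

\emph{Claim A. If $R$ is connected and has a corner of direction $d$, then $v$ and $u$ are $d$-flat.}
In the graphs of pairs of direction $d$ on $L_v$ and on $L_u$, consider the two components that contain the pairs of this corner.
Call a vertex \emph{covered} if it lies in a corner of direction $d$ whose pairs are inside these components.
Let $\{a,b\},\{p,q\}$ be such a corner, with $a$ adjacent to both $p$ and $q$, and let $a'$ be any neighbour of $p$ or $q$.
If $a'$ is adjacent to both, then $\{a',b\},\{p,q\}$ is a corner.
Otherwise $\{a,a'\},\{p,q\}$ is one.
The new corner has direction $d$ because $\{p,q\}$ does, so $a'$ is covered.
The same argument applies with the sides exchanged.
As $R$ is connected, all vertices are covered.

\emph{Claim B. Let $B,B'$ be different components of $R$.
All pairs $(a,a')\in B\times B'$ with $a$ and $a'$ on the same side are $\equiv$-equivalent.}
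If $p$ is a neighbour of $a$ and $p'$ a neighbour of $a'$, then $(a,a')\equiv(p,p')$, since no edge joins $B$ to $B'$.
Any two pairs as in the claim are joined by a walk in $B$ and a walk in $B'$ whose lengths have the same parity.
Going back and forth along an edge makes the lengths equal, and the claim follows.

(i) A connected bipartite graph that is not complete contains an induced path with three edges.
This is a corner, so Claim~A applies.

(ii) Suppose first that $R$ is disconnected.
Link two of its components if a pair of direction $d$ in $L_v$ meets both.
Since $v$ is $d$-flat, these links connect all components.
By Claim~B, every pair in $L_u$ that meets two linked components has direction $d$.
Hence $u$ is $d$-flat.

Now let $R$ be connected.
Not all values in $L_v$ have the same neighbourhood, so some pair of direction $d$ consists of values with different neighbourhoods.
Among all such pairs, on either side, choose $\{a,b\}$ at the least distance in $R$.
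If this distance exceeds $2$, let $p$ and $q$ be the neighbours of $a$ and $b$ on a shortest path between them.
Then $(a,b)\equiv(p,q)$, and $p,q$ are closer and have different neighbourhoods, a contradiction.
So $a$ and $b$ have a common neighbour.
They therefore lie in a corner, and Claim~A applies.

(iii) By (i) we may assume that $R$ is disconnected.
Pick $(p,q)\in(L_u\times L_{u'})\setminus R_{uu'}$ and a solution giving $u$ the value $p$.
Let it give $v$ the value $a$ and $u'$ the value $q'$.
Let $B$ be the component of $R$ containing $a$ and $p$.
Restrict the list of $u$ to $\{p\}\cup(L_u\setminus B)$, and let $R'$ be the projection of the remaining solutions onto $(v,u')$.
Then $(a,q')\in R'$.
Also $(a,q)\notin R'$, since $v=a$ now forces $u=p$.
Take any $b\in L_v\setminus B$.
Both $(b,q)$ and $(b,q')$ are in $R'$, because $v$ and $u'$ do not interact and no solution with $v=b$ was removed.
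Thus $\{a,b\},\{q,q'\}$ is a corner of $R'$.
By Lemma~\ref{lem:direction}, all these pairs $\{a,b\}$ have the direction of $\{q,q'\}$.
By Claim~B, so does every pair in $L_v$ with one value in $B$ and one outside.
Hence $v$ is flat.
\end{proof}

\begin{lemma}\label{lem:algorithm}
Under (C1)--(C3), a frontier can be computed in polynomial time.
\end{lemma}
\begin{proof}
If there is no solution, return $\emptyset$.
Otherwise prune the instance and fix a solution.
For each part $K$ let $I_K$ be the instance in which the variables outside $K$ have weight $0$ and are pinned according to this solution.
By Lemma~\ref{lem:product}, the sumset of frontiers of the $I_K$ is a frontier.
It is computed by adding one part at a time.
A part consisting of a pinned variable is trivial, and two cases remain.

Suppose that some variable of $K$ is $d$-flat.
By Lemma~\ref{lem:structure}(ii) all of them are.
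So the costs of any two values in one list differ by a vector on the line spanned by $d$, and the same holds for any two solutions of $I_K$.
Choose a coordinate in which $d$ is positive, and minimise it using (C1).
As $d$ is non-negative, the cost of this one solution forms a frontier.

Suppose that no variable of $K$ is flat.
By Lemma~\ref{lem:structure}(iii), any two variables $v,u\in K$ interact.
By Lemma~\ref{lem:structure}(i), all the graphs $R_{vu}$ are disconnected.
Choose $v\in K$, pin it to each of its values in $I_K$ in turn, recurse, and return the union of the frontiers.
In each of these calls, pruning strictly shortens the list of every variable of $K$.

The recursion thus has depth at most $|T|$.
The parts are disjoint, so a variable belongs to the part $K$ of at most $|T|^i$ calls at depth $i$.
Hence the number of calls is linear in the number of variables.
\end{proof}

Since $\Budget(H,c)$ is in \NP, Lemmas~\ref{lem:c12}, \ref{lem:c3} and~\ref{lem:algorithm} prove Theorem~\ref{thm:budget}.

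\subsection{From budgets to ontologies}\label{sec:back}

Both consistency problems in Theorem~\ref{thm:ontologies} are in \NP{} by Fact~\ref{fact:types}.
It remains to show that each is trivial or equivalent, under Turing reductions, to some $\Budget(H,c)$.

\begin{lemma}\label{lem:input}
Consistency with intervals in the input is equivalent to $\Budget(H_\Ont,c)$ for some $c$.
\end{lemma}
\begin{proof}
Call a conditional $(C\mid D)$ \emph{proper} if both $C\sqcap D$ and $\neg C\sqcap D$ hold in some type.
For any given interval, an improper conditional either always holds or says that no individual satisfies $D$, which lists can express.
Let $c$ consist of a zero coordinate and, for each proper conditional, the indicator functions of these two concepts and their negatives.
There are polynomially many possibilities for the counts $\#(C\sqcap D)$ and $\#(\neg C\sqcap D)$.
By trying them all, $\Budget(H_\Ont,c)$ is equivalent to the problem of realising prescribed counts, and consistency reduces to that problem.

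Conversely, take an instance with $n$ variables and prescribed counts.
Replace each weight $w$ by $(n+1)w+1$.
The old counts are the integer parts of the new ones divided by $n+1$, so we may assume that all weights are positive.
Let $W$ be the total weight, which we may assume bounds the prescribed counts, and put $M:=W^2+1$.
Enumerate the types as $t_1,t_2,\dots$ and add a variable of weight $M^i$ pinned to $t_i$ for each $i$.

Consider a proper conditional with prescribed counts $x,y$, to which the new variables add $\alpha,\beta$.
Let its interval be the single point $(\alpha+x)/(\alpha+x+\beta+y)$.
Counts $x',y'$ of the old variables satisfy it iff
\[ \alpha(y'-y)+\beta(x-x')+(xy'-x'y)=0 . \]
Here $\alpha$ and $\beta$ are sums of disjoint non-empty sets of positive powers of $M$.
So the left-hand side is a polynomial in $M$ with coefficients of absolute value less than $M$, and it vanishes iff $x'=x$ and $y'=y$.
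Improper conditionals receive the interval $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:sharp}
For a fixed sharp $\Ont$, consistency is trivial or equivalent to $\Budget(H,c_\Ont)$, where $H$ is the restriction of $H_\Ont$ to some set $T$ of types.
\end{lemma}
\begin{proof}
Write $c:=c_\Ont$.
Let $T$ be the set of types that occur in some histogram $h$ with $c(h)\le0$.
In a model, all individuals have types in $T$, so the problem is trivial if $T=\emptyset$.
Otherwise, by Fact~\ref{fact:types}, it is the special case of $\Budget(H,c)$ with positive weights and budget $0$.
Adding up such histograms and using sharpness, we obtain a histogram $\mu$ with $c(\mu)=0$ whose support is $T$.
Let $|\mu|$ be the sum of its entries.

Take an instance of $\Budget(H,c)$ with $n$ variables, total weight $W$ and budget $\mathbf b$.
Choose $N>n|\mu|\max_t\|c(t)\|_\infty$.
For each of the polynomially many $h\in\N^T$ with sum $W$ and $c(h)\le\mathbf b$, modify the instance as follows.
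Replace each weight $w$ by $Nw+1$.
For each variable add $|\mu|-1$ unconstrained \emph{companions} of weight $1$ with list $T$.
For each $t$ with $W\mu_t>h_t$ add a variable of weight $N(W\mu_t-h_t)$ pinned to $t$.

A solution of the modified instance that extends $y$ has cost $N(\cost(y)-c(h))+\nu$, where $\|\nu\|_\infty<N$.
If this is at most $0$, then $\cost(y)\le c(h)\le\mathbf b$ by integrality.
Conversely, let $\cost(y)\le\mathbf b$ and let $h$ be the weighted histogram of $y$.
Choose the values of the companions of each $v$ so that, together with $y_v$, they form the histogram $\mu$.
Then $\nu=0$, and the modified instance has a solution of cost $0$.
\end{proof}

Together with Theorem~\ref{thm:budget}, Lemmas~\ref{lem:input} and~\ref{lem:sharp} prove Theorem~\ref{thm:ontologies}.

\section{Conclusions}

Over a named population and a fixed data signature, the exact halves that make Statistical \EL{} \textsc{ExpTime}-hard also yield a co-\BP-complete query.
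Under ETH, no \PT/\coNP{} dichotomy can therefore cover statistical queries in this setting.
The example depends on the data being unable to say ``this voter abstains or votes no''.
Once weighted data may make all such statements, a dichotomy holds for Statistical \ALC{}, with intervals that are given in the input or are fixed and sharp.

Several cases remain open.
We do not know whether Theorem~\ref{thm:ontologies} holds without weights, or for fixed intervals that are not sharp, such as $(A\mid\top)[0.4,0.6]$.
Nor do we know whether Theorem~\ref{thm:intermediate}(a) holds without restricting the signature.
For atomic data, it would be interesting to know whether every problem that is not \coNP-hard is solvable in quasi-polynomial time.

\begin{thebibliography}{BtCLW14}
\small
\bibitem[BBR20]{BBR20} F.~Baader, B.~Bednarczyk, and S.~Rudolph. Satisfiability and query answering in description logics with global and local cardinality constraints. In \emph{ECAI}, 2020.
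\bibitem[Bed21]{Bed21} B.~Bednarczyk. Statistical \EL{} is \textsc{ExpTime}-complete. \emph{Inf. Process. Lett.}, 169, 2021. arXiv:1911.00696.
\bibitem[BGG19]{BGG19} J.~Brakensiek, S.~Gopi, and V.~Guruswami. CSPs with global modular constraints: algorithms and hardness via polynomial representations. In \emph{STOC}, 2019.
\bibitem[BM10]{BM10} A.~Bulatov and D.~Marx. The complexity of global cardinality constraints. \emph{Log. Methods Comput. Sci.}, 6(4), 2010.
\bibitem[BtCLW14]{BCLW14} M.~Bienvenu, B.~ten Cate, C.~Lutz, and F.~Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. \emph{ACM Trans. Database Syst.}, 39(4), 2014.
\bibitem[Bul17]{Bul17} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{FOCS}, 2017.
\bibitem[CSS10]{CSS10} N.~Creignou, H.~Schnoor, and I.~Schnoor. Nonuniform Boolean constraint satisfaction problems with cardinality constraint. \emph{ACM Trans. Comput. Log.}, 11(4), 2010.
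\bibitem[IP01]{IP01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.}, 62(2), 2001.
\bibitem[JN83]{JN83} D.~S. Johnson and K.~A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. \emph{Math. Oper. Res.}, 8(1), 1983.
\bibitem[KF80]{KF80} C.~Kintala and P.~Fischer. Refining nondeterminism in relativized polynomial-time bounded computations. \emph{SIAM J. Comput.}, 9(1), 1980.
\bibitem[KKR17]{KKR17} V.~Kolmogorov, A.~Krokhin, and M.~Rol\'inek. The complexity of general-valued CSPs. \emph{SIAM J. Comput.}, 46(3), 2017.
\bibitem[KO15]{KO15} M.~Kozik and J.~Ochremiak. Algebraic properties of valued constraint satisfaction problem. In \emph{ICALP}, 2015.
\bibitem[K\v{Z}13]{KZ13} V.~Kolmogorov and S.~\v{Z}ivn\'y. The complexity of conservative valued CSPs. \emph{J. ACM}, 60(2), 2013.
\bibitem[LSW19]{LSW19} C.~Lutz, \.{I}.~Seylan, and F.~Wolter. The data complexity of ontology-mediated queries with closed predicates. \emph{Log. Methods Comput. Sci.}, 15(3), 2019.
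\bibitem[LW17]{LW17} C.~Lutz and F.~Wolter. The data complexity of description logic ontologies. \emph{Log. Methods Comput. Sci.}, 13(4), 2017.
\bibitem[PP17]{PP17} R.~Pe\~naloza and N.~Potyka. Towards statistical reasoning in description logics over finite domains. In \emph{SUM}, 2017. arXiv:1706.03207.
\bibitem[Sch78]{Sch78} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.
\bibitem[Tak10]{Tak10} R.~Takhanov. A dichotomy theorem for the general minimum cost homomorphism problem. In \emph{STACS}, 2010.
\bibitem[Zhu20]{Zhu20} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}, 67(5), 2020.
\end{thebibliography}

\end{document}
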